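# Fluctuations of the Number of Vertices in Probabilistic Models for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number $V$ of vertices of the feasible region in two of Todd's Gaussian models for linear programming: the standard form model in which the vector of ones is feasible, and the model on the simplex. The region is given by $m$ equations in $m+d$ nonnegative variables, and we let $d\to\infty$ with $m/d$ bounded away from zero and infinity. Todd determined the exponential growth rate of $EV$. We prove a central limit theorem for $V$ itself, with Wasserstein error at most $d^{-1/2}$ up to logarithmic factors, and show that its variance is asymptotic to an explicit multiple of $(EV)^2/d$. We also identify the source of the fluctuations. An explicit cubic polynomial in the entries of a projection matrix predicts $V$ with root mean square error at most $EV/d$, again up to logarithmic factors. The same results hold for the number of facets of the convex hull of $m+d$ standard Gaussian points in $\mathbb R^d$.

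## 1. Introduction.

Todd [22] introduced random linear programming problems whose feasible region is the intersection of the nonnegative orthant of $\mathbb R^n$ with a translate of a random $d$-dimensional subspace. In his model 1 the subspace has the orthogonally invariant distribution, and we take the translation to be by the vector of ones $\mathbf e$. In his model 3 the subspace is also required to be orthogonal to $\mathbf e$, so that the region is a central section of a simplex.

Write $m=n-d$ and $\alpha=m/d$, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Define $\theta>0$ and $\sigma$ by
$$\alpha\varphi(\theta)=\theta\Phi(\theta),\qquad \sigma=(1+\alpha)^{1+\alpha}\alpha^{-\alpha}\,\Phi(\theta)^\alpha e^{-\theta^2/2}.$$
For both models, Todd proved that the number $V$ of vertices satisfies
$$c_1(\alpha,\varepsilon)(\sigma-\varepsilon)^d\le EV\le c_2(\alpha)\sigma^d$$
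for small $\varepsilon>0$ (theorem 3.8 and section 6 of the report version of [22]).

In model 3, $V$ is distributed like the number of facets of the convex hull of $n$ Gaussian points in $\mathbb R^d$. The mean of this number has been studied extensively; see Raynaud [21], Affentranger and Schneider [1], and Baryshnikov and Vitale [6]. For mean face numbers in growing dimension, see Vershik and Sporyshev [24], Donoho and Tanner [12], Böröczky, Lugosi and Reitzner [8], Leroux and Rademacher [16], and, for points on a sphere, Bonnet and O'Reilly [7].

Less is known about the distribution. For fixed $d$, Hug and Reitzner [13] bounded the variance, Bárány and Vu [4] proved a central limit theorem, and Calka and Yukich [9] found variance asymptotics. For fixed $n-d$, Kabluchko [15] obtained non-Gaussian limits for face numbers of sign-invariant random cones. When $n$ is proportional to $d$, Rademacher and Shu [20] deduced from neighborliness that there are exponentially many facets with high probability. The closest second moment calculation appears to be that of [16], which treats pairs of disjoint facets for $n=2d$ on the exponential scale. We know of no earlier determination of the asymptotic variance or the limit law of $V$ in the proportional case.

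Here we obtain both, assuming throughout that $\alpha$ stays in a fixed compact subinterval of $(0,\infty)$. Put $p=d/n$, $q=m/n$, and
$$\bar V=\Big(\frac{2}{\pi d\,(q+\theta^2)}\Big)^{1/2}\sigma^d,\qquad s^2=\frac{\theta^4(1+\alpha)(3\alpha+5)}{24\,\alpha^3}. \tag{1}$$
Our main result, theorem 6.2, implies that in both models
$$\frac{\sqrt d}{s}\Big(\frac V{\bar V}-1\Big)\longrightarrow N(0,1)\quad\text{in distribution},\qquad \operatorname{Var}V\sim \frac{s^2}{d}\,\bar V^2 .$$
It also gives a rate of convergence. Moreover, it shows that $V/\bar V-1$ agrees to leading order with a statistic $W$ that can be computed from the instance in $O(n^3)$ arithmetic operations.

The proof computes the variance of $V$ and then shows that two polynomial statistics account for almost all of it. This is the projection method, used for exponentially large counts in random graphs by Janson [14]. Section 2 describes a typical vertex. Section 3 gives the joint density of two basic solutions and shows that only nearly orthogonal pairs contribute to the second moment. In section 4 we expand the second moment, using Barvinok's theorem on the zeros of the permanent [5] to control the error. Section 5 constructs $W$ from spherical harmonics. Finally, section 6 proves that $W$ is approximately normal, following ideas of Meckes [17] and Chatterjee [10], and deduces the theorem.

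Constants $c,C>0$ and implied constants depend only on the interval containing $\alpha$, and $n$ is taken sufficiently large. The notation $\tilde O$ suppresses a fixed power of $\log n$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. Products and powers of vectors are taken componentwise, $|x|$ is the Euclidean norm, and $\langle x\rangle=\mathbf e^Tx/n$.

## 2. Random subspaces and typical vertices.

Let $H=\mathbf e^\perp$, let $N=n-1$ be its dimension, and let $\Pi$ be the orthogonal projection onto $H$. Let $G$ be a standard Gaussian $n\times d$ matrix, $L_1$ its range, and $L=\Pi L_1$. Then $L_1$ and $L$ are uniformly distributed $d$-subspaces of $\mathbb R^n$ and $H$ respectively. The feasible regions of the two models are
$$X_1=(\mathbf e+L_1)\cap\mathbb R^n_+,\qquad X_3=(\mathbf e+L)\cap\mathbb R^n_+ .$$
We write $V_1$ and $V_3$ for their numbers of vertices, and $P$ for the orthogonal projection onto $L$.

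For an index set $S$, let $F_S$ be the space of vectors supported on $S$ with sum zero, and let $P_S$ be the orthogonal projection onto it. For $|S|=d$, let $M_S=H\cap F_S^\perp$. This is the $m$-dimensional space of vectors in $H$ that are constant on $S$. Let $\mu_S$ be the uniform distribution on its unit sphere, and let $\mathcal C_S\subset M_S$ be the cone of vectors that attain their maximum on $S$.

With probability one, each $L\cap M_S$ is a line and no nonzero vector of $L$ has $d+1$ equal components. Let $y_S$ be a unit vector on this line, with signs chosen independently at random. Then $y_S$ has distribution $\mu_S$. The vertices of $X_3$ are the points $\mathbf e-y/\max_i y_i$, where $y$ is a unit vector in some $L\cap\mathcal C_S$. We identify such a vertex with the pair $(S,y)$.

The next result is Laplace's method applied to Todd's integral formulas, a refinement anticipated in [22]. Since a statement on vertices in [22] was later corrected [23], we include the derivation.

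**Proposition 2.1.** *Almost surely $V_1\le V_3$, and $V_3$ is the number of facets of the convex hull of the rows of $G$. Moreover,*
$$EV_3=\bar V(1+O(1/d)),\qquad E(V_3-V_1)\le e^{-cn}EV_3 .$$

*Proof.* Let $w$ be a unit vector, with random sign, orthogonal to the differences of the rows of $G$ indexed by $S$, and put $x=Gw$. These differences are independent of the mean of those rows and of the other rows. Hence $x$ has a common value $x_S\sim N(0,1/d)$ on $S$ and independent standard normal components elsewhere. We may take $y_S=\Pi x/|\Pi x|$.

The set $S$ gives a vertex of $X_3$ exactly when one of $\pm x$ attains its maximum on $S$. This is also the condition that the rows in $S$ span a facet. The set $S$ gives a vertex of $X_1$ exactly when $\mathbf e-x/x_S\ge0$, that is, when this maximum is also positive. Thus, with $f(z)=\Phi(z)^\alpha e^{-z^2/2}$,
$$EV_3=2\binom nd\mu_S(\mathcal C_S)=2\binom nd\sqrt{\frac d{2\pi}}\int_{-\infty}^\infty f(z)^d\,dz,$$
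and $EV_1$ is the same expression with the integral over $(0,\infty)$.

We have $(\log f)''\le-1$, the maximum of $f$ is at $\theta>0$, and $(\log f)''(\theta)=-(1+\theta^2/q)$. Laplace's method and Stirling's formula give both estimates. ∎

Let $\nu$ be the distribution of $(S,y)$ when $S$ is a uniform $d$-subset and $y$ has distribution $\mu_S$ conditioned on $\mathcal C_S$. Thus $\nu$ is the expected counting measure of the vertices of $X_3$, divided by $EV_3$. To such a pair we attach
$$a=\sqrt n\,y,\qquad t=\text{the common value of $a$ on $S$},\qquad u=\alpha\langle a^3\rangle,\qquad g=\alpha(\langle a^4\rangle-3).$$
Note that $\langle a\rangle=0$ and $\langle a^2\rangle=1$.

**Lemma 2.2.** *Let $t_0=\theta/\sqrt q$. Outside a permutation-invariant set of negligible $\nu$-measure, $\max_i|a_i|=O(\log n)$ and*
$$(t,u,g)=(t_0,\,-2t_0,\,3-3t_0^2)+\tilde O(n^{-1/2}).$$

*Proof.* Use the vector $x$ of the preceding proof. Under $\nu$, its common value $x_S$ has density proportional to $f^d$. Given $x_S$, the other components are independent standard normal variables conditioned to be at most $x_S$. Except with negligible probability, $|x_S-\theta|\le n^{-1/2}\log n$ and $\max_i|x_i|\le\log n$.

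A standard normal variable conditioned to be at most $\theta$ has first four moments
$$-\lambda,\qquad 1-\theta\lambda,\qquad -(\theta^2+2)\lambda,\qquad 3-(\theta^3+3\theta)\lambda,$$
where $\lambda=\varphi(\theta)/\Phi(\theta)=p\theta/q$. Apply Hoeffding's inequality after truncation at $\log n$. Except with negligible probability,
$$(\langle x\rangle,\langle x^2\rangle,\langle x^3\rangle,\langle x^4\rangle)=(0,\ q,\ -2p\theta,\ 3q-3p\theta^2)+\tilde O(n^{-1/2}).$$
Centering and normalizing $x$ gives the assertion. ∎

We call the pairs outside this exceptional set *typical*.

## 3. Pairs of vertices.

Consider two pairs $(S,y)$ and $(T,y')$. Primes denote quantities attached to the second. Put $r=y^Ty'$ and $k=|S\setminus T|$. Let $\eta_1,v_1$ be the mean and variance of the components of $a'$ indexed by $S$, and let $\eta_2,v_2$ be those of the components of $a$ indexed by $T$. Thus $|P_Sy'|^2=pv_1$ and $|P_Ty|^2=pv_2$.

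### 3.1 The joint density.

We use the Kac–Rice formula [3, chapter 6]. Let $\xi$ be a smooth Gaussian map from a manifold to a Euclidean space of the same dimension, with each $\xi(y)$ nondegenerate. Then the expected counting measure of its zeros has density
$$p_{\xi(y)}(0)\,E\big(|\det\xi'(y)|\ \big|\ \xi(y)=0\big),$$
where $p_{\xi(y)}$ is the density of $\xi(y)$. If the zeros are weighted by a bounded function of the map, the weight is inserted in the conditional expectation.

**Proposition 3.1.** *For $S\ne T$, the density of $(y_S,y_T)$ with respect to $\mu_S\times\mu_T$ is*
$$K=(1-r^2)^{-(m+1)/2}\,|P_Sy'|\,|P_Ty|\;Q,\qquad\text{where } 0\le Q\le C\sqrt n. \tag{2}$$
*If $2\le k<d$, then*
$$Q=\sqrt{\frac mk}\Big(1+\frac1{4k}-\frac1{4m}+\frac{\rho^2}{2k}+O(k^{-2})\Big), \tag{3}$$
*where*
$$\rho^2=\Big(\frac kd-\frac{d-k}d\,\frac{(t'-\eta_1)^2}{v_1}\Big)\Big(\frac kd-\frac{d-k}d\,\frac{(t-\eta_2)^2}{v_2}\Big).$$

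*Proof.* Generate $L$ as the null space of a standard Gaussian map $A:H\to\mathbb R^{m-1}$. Let $D=\prod_{i=1}^{m-1}E\chi_i$ be the expected absolute determinant of a standard Gaussian matrix of order $m-1$. Here $\chi_i$ is the length of a standard Gaussian vector in $\mathbb R^i$. The zeros of $y\mapsto Ay$ on the unit sphere of $M_S$ are $\pm y_S$, so
$$2\mu_S(dy)=(2\pi)^{-(m-1)/2}D\,dy.$$

Since $\dim(M_S\cap M_T)\le m-1$, almost surely $y_S\neq\pm y_T$. Apply the formula to $(y,y')\mapsto(Ay,Ay')$ on the set where $y'\ne\pm y$. This gives
$$K=(1-r^2)^{-(m-1)/2}D^{-2}\,E\Big(\big|\det A|_{M_S\cap y^\perp}\big|\,\big|\det A|_{M_T\cap y'^\perp}\big|\ \Big|\ Ay=Ay'=0\Big).$$
Under the conditioning, $A$ is the projection onto $H'=H\cap\{y,y'\}^\perp$ followed by a standard Gaussian map $A'$.

On $H\cap y^\perp$ this projection removes the unit direction $(y'-ry)/\sqrt{1-r^2}$. It therefore maps $M_S\cap y^\perp$ onto a subspace $B$, multiplying volumes by $|P_Sy'|/\sqrt{1-r^2}$. The orthogonal complement of $B$ in $H'$ is $F_S\cap y'^\perp$. Define $B'$ symmetrically. We obtain the formula in (2) with
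$$Q=D^{-2}E\big(|\det A'|_B|\,|\det A'|_{B'}|\big).$$
Stirling's formula gives $\log\big(i/(E\chi_i)^2\big)=1/(2i)+O(i^{-3})$. By Cauchy–Schwarz, $Q\le\prod_{i<m}i/(E\chi_i)^2\le C\sqrt n$.

Now let $2\le k<d$ and $I=S\cap T$. Both $F_S\cap y'^\perp$ and $F_T\cap y^\perp$ contain $F_I$. The orthogonal complements of $F_I$ in them have dimension $k-1$ and consist of vectors constant on $I$. For $x$ and $x'$ in these two complements,
$$x^Tx'=(1_I^Tx)(1_I^Tx')/(d-k).$$
This bilinear form has rank at most one. The projection of $1_I/\sqrt{d-k}$ onto $F_S\cap y'^\perp$ has squared length
$$\frac{|P_S1_I|^2}{d-k}-\frac{(1_I^TP_Sa')^2}{(d-k)|P_Sa'|^2}=\frac kd-\frac{d-k}d\,\frac{(t'-\eta_1)^2}{v_1},$$
and the other projection is given by the symmetric expression. The singular values of the form are therefore $\rho,0,\dots,0$.

Two subspaces of equal dimension have the same nonzero principal angles as their orthogonal complements. So the principal cosines of $B$ and $B'$ are $1$ ($m-k$ times), $\rho$ (once), and $0$ ($k-2$ times). Applying Gram–Schmidt to the images of the principal vectors under $A'$, in this order, gives
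$$Q=\frac{E|Z||Z'|}{(E\chi_{k-1})^2}\prod_{i=k}^{m-1}\frac{i}{(E\chi_i)^2},$$
where $Z,Z'$ are standard Gaussian vectors in $\mathbb R^{k-1}$ with cross-covariance $\rho$ times the identity. The product equals $\sqrt{m/k}\,\big(1+\frac1{4k}-\frac1{4m}+O(k^{-2})\big)$.

By the Hermite expansion of $|Z|$, the first factor is a power series in $\rho^2$ with nonnegative coefficients and constant term $1$. The coefficient of $\rho^2$ is
$$\frac{\operatorname{Cov}(|Z|,|Z|^2)^2}{(E|Z|)^2\operatorname{Var}|Z|^2}=\frac1{2(k-1)}.$$
At $\rho=1$ the series has sum $(k-1)/(E\chi_{k-1})^2=1+\frac1{2(k-1)}+O(k^{-2})$. The remaining coefficients thus sum to $O(k^{-2})$, which proves (3). ∎

Set $K=0$ when $S=T$. Summing over $S$ and $T$ gives
$$\frac{E\,V_3(V_3-1)}{(EV_3)^2}=\iint K\,d\nu\,d\nu. \tag{4}$$

### 3.2 Reduction to nearly orthogonal pairs.

**Lemma 3.2.**

*a) If $h=h(S,y)$ takes values in $[0,1]$, then $\iint Kh\,d\nu\,d\nu\le n^C(\int h\,d\nu)^{1/2}$.*

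*b) The contribution to (4) from $|r|>n^{-1/2}\log n$ is negligible.*

*Proof.* Fix $(S,y)$, and put $w_T=|P_Ty|$ and $w_*=\min_{T\ne S}w_T$. Since $F_S\perp y$, we have $|P_Sy'|\le\sqrt{1-r^2}$. Hence
$$K\le C\sqrt n\,w_T(1-r^2)^{-m/2}.$$

We first represent the last factor by a Gaussian integral. For $\lambda=(\lambda_0,\lambda_1)\in\mathbb R^2$ put $z=\lambda_0\mathbf e+\lambda_1a$. Consider the measure
$$(2\pi)^{-m/2}e^{-|z-x|^2/2}\,dx\,d\lambda,$$
where $x$ ranges over the nonnegative vectors vanishing on $T$. Its $\lambda$-marginal has density
$$\Omega_T(\lambda)=\prod_{i\notin T}\Phi(z_i)\prod_{i\in T}e^{-z_i^2/2}.$$
The map $x\mapsto-\Pi x$ takes these vectors onto $\mathcal C_T$ and has Jacobian $\sqrt p$. Writing $-\Pi x=\omega y'$ with $\omega>0$ and $|y'|=1$, we find
$$|z-x|^2=n(\lambda_0-\langle x\rangle)^2+(\sqrt n\,\lambda_1+\omega r)^2+\omega^2(1-r^2).$$
The $y'$-marginal is therefore $\frac{2\pi}{n\sqrt p}(1-r^2)^{-m/2}\mu_T(dy')$ on $\mathcal C_T$.

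Given $y'$, the variable $\omega\sqrt{1-r^2}$ is distributed like $\chi_m$. Given also $\omega$, the variable $\lambda_1$ is normal with mean $-\omega r/\sqrt n$. Thus $|\lambda_1|\ge\sqrt q\,|r|/2$ with conditional probability at least $1/4$. Using proposition 2.1, we obtain for every $r_0\ge0$
$$\int_{|r|\ge r_0}K\,d\nu(T,y')\le n^C\sigma^{-d}\sum_{T\ne S}w_T\int_{|\lambda_1|\ge cr_0}\Omega_T\,d\lambda. \tag{5}$$

Next we restrict the range of $\lambda$. We have
$$\sum_{i\in T}z_i^2=d(\lambda_0+\lambda_1\eta_2)^2+n\lambda_1^2w_T^2 .$$
The region where this exceeds $n^2$ contributes at most $e^{-n^2/2}$ to each term of the sum in (5), since the factor $w_T$ cancels on changing variables. In the remaining region,
$$w_T\le\min(1,\sqrt n/|\lambda_1|),\qquad|\lambda_1|\le\sqrt n/w_*,\qquad\min_i|z_i|\le n .$$
For each $\lambda_1$, the last condition confines $\lambda_0$ to a set of measure at most $2n^2$ that does not depend on $T$. Hence (5) is at most
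$$n^C\log(2/w_*)\sup_{|\lambda_1|\ge cr_0}\sigma^{-d}\sum_T\Omega_T(\lambda)+e^{-n^2/4}. \tag{6}$$

To bound the sum, let $\gamma(z)=\Phi(z)+\varphi(z)/\theta$ for real $z$. Since $\gamma'(z)=\varphi(z)(1-z/\theta)$, this function increases up to $\theta$ and decreases afterwards, and
$$\gamma(z)\le\gamma(\theta)\exp\big(-c\min\{(z-\theta)^2,1\}\big).$$
The definition of $\theta$ gives $\gamma(\theta)=\Phi(\theta)/q$ and $(\theta\sqrt{2\pi})^d\gamma(\theta)^n=\sigma^d$. Expanding the product of the $\gamma(z_i)$, we get
$$\sum_T\Omega_T\le(\theta\sqrt{2\pi})^d\prod_i\gamma(z_i)\le\sigma^d\exp\Big(-c\sum_i\min\{(z_i-\theta)^2,1\}\Big). \tag{7}$$
In particular, the supremum in (6) is at most $1$.

If $T\ne S$, then $w_T\ge|y_i-y_l|/\sqrt2$ for some $i\ne l$ with $l\notin S$. The linear form $y_i-y_l$ has norm at least $1$ on $M_S$, and $\mu_S(\mathcal C_S)\ge2^{-m-1}$. It follows that $\nu(w_*<\varepsilon)\le n^C2^n\varepsilon$, and so $\int\log^2(2/w_*)\,d\nu=O(n^2)$. Part (a) now follows from (6) with $r_0=0$ and Cauchy–Schwarz.

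By (a), we may assume in (b) that $(S,y)$ is typical. Then $d$ components of $a$ equal $t\ge c$. Since $\langle a\rangle=0$ and $\langle a^2\rangle=1$, Cauchy–Schwarz shows that at least $p^2t^2n$ components are negative. Pairing components of these two kinds gives $cn$ disjoint pairs with $|z_i-z_l|\ge t|\lambda_1|$. The sum in the exponent of (7) is thus at least $cn\min(\lambda_1^2,1)$. For $r_0=n^{-1/2}\log n$, the supremum in (6) is at most $e^{-c\log^2n}$, and (b) follows. ∎

### 3.3 Relationship between the two models.

**Corollary 3.3.** $E(V_3-V_1)^2\le e^{-cn}(EV_3)^2$.

*Proof.* Write $L_1=\{x+(\beta^Tx)\mathbf e:x\in L\}$ with $\beta\in L$. A vertex $(S,y)$ of $X_3$ corresponds to a vertex of $X_1$ exactly when $\max_iy_i+\beta^Ty>0$.

The distribution of $(L,\beta)$ is invariant under orthogonal transformations of $H$. Given $L$, the vector $\beta$ is therefore rotationally symmetric in $L$, and the distribution of its length does not depend on $L$. So the conditional probability that the vertex is lost is a function $h$ of $y$ alone. By proposition 2.1, $\int h\,d\nu\le e^{-cn}$. Finally,
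$$E(V_3-V_1)^2\le E\,V_3(V_3-V_1)=E(V_3-V_1)+(EV_3)^2\iint Kh\,d\nu\,d\nu,$$
and lemma 3.2(a) applies. ∎

## 4. The variance.

Since $\nu$ is invariant under permutations of the coordinates, we can evaluate (4) by first averaging over them. In sections 4.1 and 4.2 we fix two typical pairs and apply a uniform random permutation to the second. Expectations refer to this permutation, and all estimates are uniform in the two pairs.

### 4.1 Permutation statistics.

Put $b=1_S/p-\mathbf e$, $b'=1_T/p-\mathbf e$ and $\delta=t^2-1$. The vectors $a$, $b$ and $a^2-\mathbf e$ have mean zero, and
$$\langle b^2\rangle=\alpha,\quad\langle ab\rangle=t,\quad\langle a^2b\rangle=\delta,\quad\langle a^3\rangle=\frac u\alpha,\quad\langle(a^2-\mathbf e)^2\rangle=\frac g\alpha+2. \tag{8}$$
We need the six statistics
$$r=\langle aa'\rangle,\qquad\eta_1=\langle ba'\rangle,\qquad\eta_2=\langle ab'\rangle,$$
$$\epsilon_0=\langle bb'\rangle/\alpha,\qquad\epsilon_1=\langle b(a'^2-\mathbf e)\rangle,\qquad\epsilon_2=\langle(a^2-\mathbf e)b'\rangle .$$
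They determine the quantities in proposition 3.1 through
$$k=npq(1-\epsilon_0),\qquad v_1=1+\epsilon_1-\eta_1^2,\qquad v_2=1+\epsilon_2-\eta_2^2. \tag{9}$$
Let $Y$ be $\sqrt n$ times the vector of these statistics, and let $R=\sqrt n\,r$ be its first component.

**Lemma 4.1.** *There are homogeneous polynomials $\Gamma_j$ of degree $j$, with coefficients $\tilde O(1)$, such that uniformly for $z\in\mathbb C^6$ with $|z|\le\log^3n$,*
$$\log Ee^{z^TY}=\sum_{j=2}^5n^{1-j/2}\,\Gamma_j(z)+\tilde O(n^{-2}).$$

*Proof.* Barvinok [5] proved that a complex square matrix whose entries all lie within $0.195$ of $1$ has nonzero permanent. Now $n!\,Ee^{z^TY}$ is the permanent of a matrix with entries $\exp(O(|z|n^{-1/2}\log^2n))$. So on the ball $|z|\le z_*:=c\sqrt n/\log^2n$, the function $Ee^{z^TY}$ has an analytic logarithm that vanishes at $0$ and has real part at most $n$.

The Borel–Carathéodory inequality, applied on complex lines, bounds the homogeneous part of degree $j$ of this logarithm by $2n(|z|/z_*)^j$. The linear part vanishes because $EY=0$. Summing the bounds for $j\ge6$ gives the error term. ∎

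The cumulants of low order are classical; see Pitman [19]. Let $Y_i=\sqrt n\langle x_ix_i'\rangle$, where all the vectors $x_i,x_i'$ have mean zero. Grouping terms according to which indices coincide gives
$$EY_1Y_2=\frac n{n-1}\langle x_1x_2\rangle\langle x_1'x_2'\rangle,\qquad EY_1Y_2Y_3=\frac{n^{3/2}\langle x_1x_2x_3\rangle\langle x_1'x_2'x_3'\rangle}{(n-1)(n-2)}. \tag{10}$$
In the same way, with $\mu=\langle a^4\rangle$,
$$ER^4=\frac{\mu\mu'}n+\frac{4\mu\mu'+3(n-\mu)(n-\mu')}{n(n-1)}+\frac{(n-2\mu)(n-2\mu')}{n(n-1)(n-2)}\Big(6+\frac9{n-3}\Big).$$
The fourth cumulant of $R$ is therefore
$$\frac1n\Big(\frac{gg'}{\alpha^2}-6\Big)+O(n^{-2}). \tag{11}$$

### 4.2 Expansion of the joint density.

Define
$$\psi_1=g+2t^2-3,\qquad\psi_2=u^2+\tfrac65ut-\tfrac35t^2,\qquad\psi_3=t(u+2t).$$

**Proposition 4.2.** *For any two typical pairs,*
$$E\big(K;\ |R|\le\log n\big)=1+\frac1n\Big(\frac{\psi_1\psi_1'}8+\frac{5\psi_2\psi_2'}{24\alpha}+\frac{\psi_3\psi_3'}{5\alpha}\Big)+\tilde O(n^{-2}).$$

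*Proof.* We first replace $K$ by a polynomial times an exponential. Suppose that $|R|\le\log n$ and $|Y|\le\log^2n$. Then $\rho^2=p^2(\alpha-t^2)(\alpha-t'^2)+\tilde O(n^{-1/2})$. Substituting (9) in (2) and (3) and applying Taylor's theorem gives
$$K=\sqrt p\,e^{qR^2/2}\big(\Xi+\tilde O(n^{-2})\big),\qquad\Xi=1+\tfrac12\epsilon+\Xi_2+\Xi_2^*+\Xi_3 .$$
Here $\epsilon=\epsilon_0+\epsilon_1+\epsilon_2$,
$$\Xi_2=\frac1n\Big(\frac{R^2}2+\frac{qR^4}4+\frac{1+\alpha}4+\frac{(\alpha-t^2)(\alpha-t'^2)}{2\alpha}\Big),$$
$$\Xi_2^*=\tfrac38\epsilon_0^2-\tfrac18(\epsilon_1^2+\epsilon_2^2)+\tfrac14(\epsilon_0\epsilon_1+\epsilon_0\epsilon_2+\epsilon_1\epsilon_2)-\tfrac12(\eta_1^2+\eta_2^2),$$
and $\Xi_3$ is $n^{-3/2}$ times an odd polynomial in $Y$ of bounded degree with bounded coefficients. The terms $\epsilon/2$ and $\Xi_2^*$ are the linear and quadratic parts of $\sqrt{v_1v_2/(1-\epsilon_0)}$.

For every permutation, $|\Xi|\le n^C$. When $|R|\le\log n$, both $K$ and $e^{qR^2/2}|\Xi|$ are at most $n^Ce^{\log^2n}$. The components of $Y$ have bounded variances, so lemma 4.1 and Chernoff's bound give $\Pr(|Y|>\log^2n)\le e^{-c\log^4n}$. The restriction on $|Y|$ can therefore be removed at negligible cost.

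We next linearize the exponent. Let $\mathcal N_v$ denote the $N(0,v)$ distribution, and set
$$J(R)=\int_{|\xi|\le2\log n}e^{\xi R}\,\mathcal N_q(d\xi).$$
For $|R|\le\log n$, the ratio $J(R)/e^{qR^2/2}$ differs negligibly from $1$. By lemma 4.1, $Ee^{\xi R}\le2e^{\xi^2/2}$ for $|\xi|\le3\log n$. Hence $EJ(R)=O(1)$. With $\lambda=p\log n$, we also get
$$E\big(J(R);|R|>\log n\big)\le4e^{-\lambda\log n}\int e^{(\xi+\lambda)^2/2}\mathcal N_q(d\xi)=\frac4{\sqrt p}\,e^{-\frac p2\log^2n}.$$
Since $\sqrt p\,e^{\xi^2/2}\mathcal N_q(d\xi)=\mathcal N_\alpha(d\xi)$, we conclude that
$$E\big(K;|R|\le\log n\big)=\int_{|\xi|\le2\log n}e^{-\xi^2/2}E\big(e^{\xi R}\,\Xi\big)\,\mathcal N_\alpha(d\xi)+\tilde O(n^{-2}). \tag{12}$$

By Cauchy's estimates, the expansion in lemma 4.1 may be differentiated at $z=(\xi,0,\dots,0)$. The integrand in (12) thus has an expansion in powers of $n^{-1/2}$ with error $\tilde O(n^{-2})$. The term of order $n^{-j/2}$ is a polynomial in $\xi$ with the parity of $j$, because the expansions of both $\Xi$ and $\log Ee^{z^TY}$ have this parity property. The terms with $j=1,3$ integrate to zero. The term with $j=0$ is $1$.

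It remains to average the coefficient of $1/n$. We may do so over the whole line, where $\xi^2,\xi^4,\xi^6$ have means $\alpha,3\alpha^2,15\alpha^3$. There are four contributions.

*The constant term of $\Xi$.* By (10) and (11),
$$e^{-\xi^2/2}Ee^{\xi R}=1+\frac{\xi^3uu'}{6\alpha^2\sqrt n}+\frac1n\Big(\frac{\xi^2}2+\frac{\xi^4}{24}\Big(\frac{gg'}{\alpha^2}-6\Big)+\frac{\xi^6u^2u'^2}{72\alpha^4}\Big)+\cdots. \tag{13}$$
The contribution is
$$\frac\alpha2-\frac{3\alpha^2}4+\frac{gg'}8+\frac{5u^2u'^2}{24\alpha}. \tag{14}$$

*The term $\epsilon/2$.* By (8) and (10), the mean of $\epsilon$ under the distribution tilted by $e^{\xi R}$ is
$$\frac{\xi\,(tt'+tu'+t'u)}{\alpha\sqrt n}+\frac{\xi^2\big(\delta\delta'+\delta(g'+2\alpha)+\delta'(g+2\alpha)\big)}{2\alpha n}+\cdots.$$
Multiplying half of this by (13) gives the contribution
$$\frac{uu'(tt'+tu'+t'u)}{4\alpha}+\frac{\delta\delta'+\delta(g'+2\alpha)+\delta'(g+2\alpha)}4. \tag{15}$$

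*The term $\Xi_2$.* For this term and the next, only the leading Gaussian approximation is needed. After tilting and averaging over $\xi$, it has mean zero and second moments $EY_iY_j+\alpha\,(ERY_i)(ERY_j)$. In particular, $R$ has variance $1+\alpha=1/p$ to leading order. The contribution is
$$\frac34(1+\alpha)^2+\frac{(\alpha-t^2)(\alpha-t'^2)}{2\alpha}. \tag{16}$$

*The term $\Xi_2^*$.* By (8) and (10), the required second moments, multiplied by $n$, are as follows. The others are obtained by symmetry.

| Product | $n$ times its mean |
|---|---|
| $\epsilon_0^2$ | $1+t^2t'^2/\alpha$ |
| $\epsilon_1^2$ | $g'+2\alpha+t^2u'^2/\alpha$ |
| $\epsilon_0\epsilon_1$ | $\delta'+t^2t'u'/\alpha$ |
| $\epsilon_1\epsilon_2$ | $\delta\delta'+tt'uu'/\alpha$ |
| $\eta_1^2$ | $\alpha(1+t^2)$ |

The contribution is
$$\begin{aligned}&\frac38-\frac{g+g'}8+\frac{\delta+\delta'+\delta\delta'}4-\frac\alpha2(3+t^2+t'^2)\\&\qquad+\frac{3t^2t'^2-t^2u'^2-t'^2u^2+2tt'(tu'+t'u+uu')}{8\alpha}.\end{aligned} \tag{17}$$

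Now add (14)–(17), substitute $\delta=t^2-1$ and $\delta'=t'^2-1$, and collect powers of $\alpha$. The coefficients of $\alpha^2$ and $\alpha$ vanish. The coefficient of $\alpha^0$ is
$$\tfrac18(g+2t^2-3)(g'+2t'^2-3)=\tfrac18\psi_1\psi_1'.$$
The coefficient of $1/\alpha$ is
$$\tfrac5{24}u^2u'^2+\tfrac14(uu'+tt')(tu'+t'u)+\tfrac12tt'uu'-\tfrac18(t^2u'^2+t'^2u^2)+\tfrac78t^2t'^2,$$
which equals $\frac5{24}\psi_2\psi_2'+\frac15\psi_3\psi_3'$. ∎

### 4.3 Averaging over the vertices.

Let $\bar\psi_i$ be the $\nu$-average of $\psi_i$ over typical pairs. By lemma 2.2,
$$(\bar\psi_1,\bar\psi_2,\bar\psi_3)=\Big(-\frac{\theta^2}q,\ \frac{\theta^2}q,\ 0\Big)+\tilde O(n^{-1/2}). \tag{18}$$

**Theorem 4.3.** *We have*
$$\frac{\operatorname{Var}V_3}{(EV_3)^2}=\frac1n\Big(\frac{\bar\psi_1^2}8+\frac{5\bar\psi_2^2}{24\alpha}\Big)+\tilde O(n^{-2}).$$

*Proof.* By lemma 3.2 and the symmetry of $K$, we may restrict (4) to typical pairs with $|R|\le\log n$. Now integrate proposition 4.2. The term containing $\bar\psi_3^2$ is $\tilde O(n^{-2})$ by (18).

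Finally, $\sigma>(1+\alpha)^{1+\alpha}(2\alpha)^{-\alpha}$, since $f(\theta)>f(0)$, and this exceeds $1$ for $\alpha\le1$. Also $\sigma$ is increasing in $\alpha$, because $d\log\sigma/d\alpha=\log(\Phi(\theta)/q)=\log\gamma(\theta)>0$; here $\gamma$ is the function in the proof of lemma 3.2, which decreases from $\gamma(\theta)$ to $1$. Thus $\sigma>1$ for all $\alpha$, and the diagonal term $1/EV_3$ is negligible. ∎

## 5. Two polynomial statistics.

We now construct statistics that account for the two terms in theorem 4.3.

Let $h$ be a homogeneous polynomial of degree $2j$ on $H$, and let $\Sigma$ be a symmetric matrix with $\Sigma\mathbf e=0$. Put
$$h[\Sigma]=\frac1{2^jj!}\Big(\sum_{i,l}\Sigma_{il}\partial_i\partial_l\Big)^jh .$$
This is Wick's sum over pairings. In particular, $h[P]$ is the mean of $h(\zeta)$ for a standard Gaussian vector $\zeta$ in $L$.

Let $\Delta$ be the Laplacian of $H$, and let $f_j(x)=\sum_ix_i^j$. On $H$ we have $\Delta f_4=12(N/n)|x|^2$ and $\Delta f_3^2=18(f_4-|x|^4/n)$. It follows that
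$$h_4=f_4-\frac{3N}{n(N+2)}|x|^4,\qquad h_6=f_3^2-\frac{9|x|^2h_4}{N+8}-\frac{6(N-1)|x|^6}{n(N+2)(N+4)}$$
are harmonic on $H$. Our statistics are $W_4=h_4[P]$ and $W_6=h_6[P]$. Explicitly,
$$W_4=3\sum_iP_{ii}^2-\frac{3Nd(d+2)}{n(N+2)},$$
$$W_6=\sum_{i,l}\big(6P_{il}^3+9P_{ii}P_{il}P_{ll}\big)-\frac{9(d+4)}{N+8}W_4-\frac{6(N-1)d(d+2)(d+4)}{n(N+2)(N+4)}.$$

Their variances and their covariances with $V_3$ both follow from one formula. We write $(x)_i=x(x+1)\cdots(x+i-1)$.

**Lemma 5.1.** *Let $y\in H$ be a unit vector, let $F$ be a $(d-1)$-subspace of $H\cap y^\perp$ with projection $P_F$ and Laplacian $\Delta_F$, and let $\iota\in\{0,1\}$. Suppose $L=\mathbb Ry\oplus L'$, where the $(d-1)$-subspace $L'$ of $H\cap y^\perp$ has density proportional to $|\det P_F|_{L'}|^\iota$ with respect to the uniform distribution. Put $d_0=(d-1)/2$ and $m_0=(m-1+\iota)/2$. If $h$ is harmonic and homogeneous of degree $2j$, then*
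$$Eh[P]=\frac1{2^jj!}\sum_{i=0}^j\binom ji\frac{(m_0)_{j-i}\,(-1)^i(-\iota/2)_i}{(d_0+m_0)_j}\;\partial_y^{2(j-i)}\Delta_F^ih. \tag{19}$$

*Proof.* Let $F^*$ be the orthogonal complement of $\mathbb Ry\oplus F$ in $H$; it has dimension $m-1$. Write a standard Gaussian vector in $L$ as $\zeta=\zeta_0y+\zeta_1+\zeta_2$, with $\zeta_1\in F$ and $\zeta_2\in F^*$. Let $w$ be the direction of $\zeta_1+\zeta_2$. Then
$$|\det P_F|_{L'}|=|P_Fw|\cdot\big|\det P_{F\cap w^\perp}|_{L'\cap w^\perp}\big| .$$
For uniform $L'$, the conditional mean of the last factor given $w$ does not depend on $w$. So $w$ has density proportional to $|P_Fw|^\iota$, and $|P_Fw|^2$ has the beta distribution with parameters $d_0+\iota/2$ and $(m-1)/2$. This variable, $|\zeta_1+\zeta_2|\sim\chi_{d-1}$, $\zeta_0$, and the uniform directions of $\zeta_1$ and $\zeta_2$ are independent.

By Pizzetti's formula, the mean of a polynomial $h$ over the sphere of radius $\omega$ in $\mathbb R^l$ is $\sum_i\omega^{2i}\Delta^ih(0)/\big(4^ii!\,(l/2)_i\big)$. Applying this in $F$ and in $F^*$ gives
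$$Eh(\zeta)=2^{-j}\sum_{i_0+i_1+i_2=j}\frac{(d_0)_{i_1+i_2}}{(d_0+m_0)_{i_1+i_2}}\,\frac{(d_0+\iota/2)_{i_1}}{(d_0)_{i_1}}\,\frac{\partial_y^{2i_0}\Delta_F^{i_1}\Delta_{F^*}^{i_2}h}{i_0!\,i_1!\,i_2!}.$$

Let $U$ have the beta distribution with parameters $d_0,m_0$. Let $\Lambda$ be the linear functional on polynomials in a variable $z$ defined by $\Lambda z^i=(d_0+\iota/2)_i/(d_0)_i$. The last sum equals
$$\frac{\Lambda E\big(\partial_y^2+Uz\Delta_F+U\Delta_{F^*}\big)^jh}{2^jj!}=\frac{\Lambda E\big((1-U)\partial_y^2+U(z-1)\Delta_F\big)^jh}{2^jj!},$$
because $(\partial_y^2+\Delta_F+\Delta_{F^*})h=0$. Now
$$E(1-U)^{j-i}U^i=\frac{(m_0)_{j-i}(d_0)_i}{(d_0+m_0)_j},\qquad\Lambda(z-1)^i=\frac{(-1)^i(-\iota/2)_i}{(d_0)_i},$$
the second by the Chu–Vandermonde identity. This proves (19). ∎

**Proposition 5.2.** *The statistics $W_4$ and $W_6$ have mean zero and are uncorrelated, and*
$$EW_4^2=\frac{72p^2q^2}n+O(n^{-2}),\qquad EW_6^2=\frac{1080p^3q^3}n+O(n^{-2}).$$

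*Proof.* Let $\zeta$ be standard Gaussian in $L$ and let $y=\zeta/|\zeta|$. Then $y$ is uniform on the sphere of $H$, and $|\zeta|\sim\chi_d$ is independent of $(y,L)$. Lemma 5.1 with $\iota=0$ gives
$$E(h[P]\mid y)=(2j-1)!!\,\frac{((m-1)/2)_j}{((N-1)/2)_j}\,h(y).$$
Orthogonality of spherical harmonics of different degrees gives the first two assertions.

We use the Fischer norm $\|h\|^2=h(\partial)h$ on homogeneous polynomials on $H$. For harmonic $h$ of degree $2j$, we have $Eh(y)^2=\|h\|^2/\big(4^j(N/2)_{2j}\big)$; see [2, chapter 5]. Therefore
$$Eh[P]^2=E\big(h(\zeta)h[P]\big)=(2j-1)!!\,(pq/n)^j\,\|h\|^2\,(1+O(1/n)).$$

The Fischer inner product of two products of coordinate functions on $H$ is the permanent of the corresponding array of entries of $\Pi$. Hence
$$\|f_4\|^2=24\sum_{i,l}\Pi_{il}^4=24n+O(1),\qquad\|f_3^2\|^2=2\Big(6\sum_{i,l}\Pi_{il}^3\Big)^2+O(n)=72n^2+O(n).$$
In the second formula, each omitted matching connects all four summation indices. It contributes $O(n)$, because the absolute row sums of $\Pi$ are at most $2$.

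Multiplication by $|x|^2$ is adjoint to $\Delta$ in this inner product. So the terms subtracted in defining $h_4$ and $h_6$ are orthogonal to $h_4$ and $h_6$ respectively. The same adjointness shows that $|x|^4$, $|x|^2h_4$ and $|x|^6$ have squared norms $O(n^2)$, $O(n^2)$ and $O(n^3)$. With their coefficients, the subtracted terms have squared norm $O(1)$. Thus $\|h_4\|^2=24n+O(1)$ and $\|h_6\|^2=72n^2+O(n)$, as required. ∎

**Proposition 5.3.** *We have*
$$\frac{E(V_3W_4)}{EV_3}=\frac{3pq}n\,\bar\psi_1+\tilde O(n^{-2}),\qquad\frac{E(V_3W_6)}{EV_3}=\frac{15p^2q}n\,\bar\psi_2+\tilde O(n^{-2}).$$

*Proof.* For $h=h_4$ or $h_6$, the ratio equals $\int E(h[P]\mid y_S=y)\,d\nu$. Since $|h[P]|\le n^C$, we need only consider typical $(S,y)$.

By the weighted Kac–Rice formula, given $y_S=y$, the map $A$ of section 3.1 is standard Gaussian on $H\cap y^\perp$, weighted by
$$\big|\det A|_{M_S\cap y^\perp}\big|=\sqrt{\det AA^T}\;\big|\det P_S|_{L\cap y^\perp}\big| .$$
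For a standard Gaussian map, the first factor on the right is independent of the null space. So lemma 5.1 applies with $\iota=1$ and $F=F_S$.

The fraction inside the sum in (19) is then $c_i\,q^{j-i}n^{-i}(1+O(1/n))$, where $(c_0,c_1,c_2,c_3)=(1,1,-1,3)$. Since $h$ is harmonic, $\Delta_F$ may be replaced by $\Delta_F-p\Delta$. The conditional mean is thus obtained from the polynomial $h[\Sigma]$ in $z$, where
$$\Sigma=q\,yy^T+\frac zn(P_S-p\Pi),$$
by replacing each $z^i$ with $c_i(1+O(1/n))$.

The following estimates are uniform for complex $|z|\le1$, and hence hold for each coefficient. We have
$$\Sigma_{il}=\frac{q\,a_ia_l+zp\,b_i1_{\{i=l\}}}n+O(n^{-2}),\qquad\operatorname{tr}\Sigma=q+O(1/n),\qquad\operatorname{tr}\Sigma^2=q^2+O(1/n).$$
Wick's formula gives $f_4[\Sigma]=3\sum_i\Sigma_{ii}^2$ and $|x|^4[\Sigma]=(\operatorname{tr}\Sigma)^2+2\operatorname{tr}\Sigma^2$. By (8),
$$h_4[\Sigma]=\frac{3pq}n\big(g+2z(t^2-1)+z^2\big)+\tilde O(n^{-2}).$$

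All entries of $\Sigma$ are $\tilde O(1/n)$, so $(|x|^2f_4)[\Sigma]=\tilde O(1/n)$ and $|x|^6[\Sigma]=\tilde O(1)$. The terms subtracted in $h_6$ therefore contribute $\tilde O(n^{-2})$, and
$$h_6[\Sigma]=\sum_{i,l}\big(6\Sigma_{il}^3+9\Sigma_{ii}\Sigma_{il}\Sigma_{ll}\big)+\tilde O(n^{-2})=\frac{p^2q}n\big(6u^2+9(u+zt)^2\big)+\tilde O(n^{-2}).$$
Replacing $z$ by $1$ and $z^2$ by $-1$ turns the two main terms into $3pq\,\psi_1/n$ and $15p^2q\,\psi_2/n$. ∎

## 6. The distribution of the number of vertices.

Define
$$W=\frac{\theta^2}{72\,p\,q^3}\,\big(W_6-3qW_4\big). \tag{20}$$
By proposition 5.2, $EW=0$ and
$$EW^2=\frac{\theta^4}{nq^2}\Big(\frac18+\frac5{24\alpha}\Big)+O(n^{-2})=\frac{s^2}d+O(d^{-2}). \tag{21}$$
We write $\|\cdot\|_2$ for the root mean square of a random variable. The Wasserstein distance between two distributions is the largest difference between the means they assign to a 1-Lipschitz function.

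**Lemma 6.1.** *The Wasserstein distance between $W/\|W\|_2$ and $N(0,1)$ is $\tilde O(n^{-1/2})$.*

*Proof.* We combine Stein's method for eigenfunctions, as in [17], with a bound on the Hessian, as in [10]. Write $L=UL_0$, with $L_0$ fixed and $U$ Haar distributed on $SO(H)$. Give this group the bi-invariant metric in which a skew matrix $B$ has squared length $\frac12\operatorname{tr}B^TB$. It satisfies the Poincaré inequality $\operatorname{Var}\phi\le(C/n)E|\nabla\phi|^2$ for smooth $\phi$; see [18, chapter 5].

Replacing $U$ by $e^{\tau B}U$ replaces $h[P]$ by $(h\circ e^{\tau B})[P]$. Hence the Laplacian of the group acts on $h[P]$ as the spherical Laplacian acts on $h$. For $j=4,6$, the function $W_j$ is thus an eigenfunction with eigenvalue $-\lambda_j$, where $\lambda_j=j(j+N-2)$. In particular, $E|\nabla W_j|^2=\lambda_jEW_j^2=O(1)$.

Obtain $\hat W$ from (20) by replacing each $W_j$ with $W_j/\lambda_j$. Put $\Gamma=\nabla W\cdot\nabla\hat W/EW^2$ and $W_0=W/\|W\|_2$. Integration by parts gives $E\,W_0\phi(W_0)=E\,\Gamma\phi'(W_0)$, and in particular $E\Gamma=1$. The solution of Stein's equation for a 1-Lipschitz test function has $|\phi'|\le1$ [11, chapter 2]. The distance is therefore at most $(\operatorname{Var}\Gamma)^{1/2}$.

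Now $\Gamma$ is a linear combination, with bounded coefficients, of the products $\nabla W_i\cdot\nabla W_j$. The Poincaré inequality gives
$$\operatorname{Var}\Gamma\le\frac Cn\max_{i,j\in\{4,6\}}E\big(\|\operatorname{Hess}W_i\|_{\rm op}^2\,|\nabla W_j|^2\big). \tag{22}$$

Along a unit speed geodesic, $\dot P=BP-PB$ and $\ddot P=B^2P-2BPB+PB^2$. So $\dot P$ has bounded Frobenius norm and $\ddot P$ has bounded nuclear norm. Let $v=(P_{ii}-p)_{i\le n}$; then $|\dot v|$ and $|\ddot v|$ are bounded. Since $\operatorname{tr}P=d$ and $P\mathbf e=0$,
$$\sum_iP_{ii}^2=|v|^2+np^2,\qquad\sum_{i,l}P_{ii}P_{il}P_{ll}=v^TPv .$$
Both have second derivative $O(1+|v|^2)$. The second derivative of $\sum P_{il}^3$ is
$$6\sum_{i,l}P_{il}\dot P_{il}^2+3\sum_{i,l}P_{il}^2\ddot P_{il}.$$
This is bounded, because $|P_{il}|\le1$ and the symmetric matrix $(P_{il}^2)$ has row sums, and hence operator norm, at most $1$. Thus $\|\operatorname{Hess}W_i\|_{\rm op}\le C(1+|v|^2)$.

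Each $nP_{ii}/N$ has the beta distribution with parameters $d/2$ and $(m-1)/2$. So $|v|^2\le\log^2n$ except with negligible probability. On the exceptional event, the integrand in (22) is at most $n^C$. Hence $\operatorname{Var}\Gamma=\tilde O(1/n)$. ∎

We can now prove our main result.

**Theorem 6.2.** *Let $d\to\infty$ with $\alpha=m/d$ in a fixed compact subinterval of $(0,\infty)$. Let $V$ be the number of vertices of $X_1$ or of $X_3$, and let $s$ and $W$ be given by (1) and (20). Then:*

*a)* $\displaystyle E\Big(\frac V{EV}-1-W\Big)^2=\tilde O(d^{-2})$;

*b)* $\displaystyle\frac{\operatorname{Var}V}{(EV)^2}=\frac{s^2}d+\tilde O(d^{-3/2})$;

*c) the Wasserstein distance between $(V-EV)/\sqrt{\operatorname{Var}V}$ and $N(0,1)$ is $\tilde O(d^{-1/2})$.*

*Proof.* By corollary 3.3, it suffices to prove (a) for $V_3$. Let $Z=V_3/EV_3-1$, and let $W^*$ be the orthogonal projection of $Z$ onto the span of $W_4$ and $W_6$. Propositions 5.2 and 5.3 give
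$$W^*=\Big(\frac{\bar\psi_1}{24pq}+\tilde O(1/n)\Big)W_4+\Big(\frac{\bar\psi_2}{72pq^2}+\tilde O(1/n)\Big)W_6$$
and
$$\|W^*\|_2^2=\frac1n\Big(\frac{\bar\psi_1^2}8+\frac{5\bar\psi_2^2}{24\alpha}\Big)+\tilde O(n^{-2}).$$
By theorem 4.3, $\|Z\|_2^2$ has the same expansion. Hence
$$\|Z-W^*\|_2^2=\|Z\|_2^2-\|W^*\|_2^2=\tilde O(n^{-2}).$$
By (18), the coefficients of $W^*$ differ from those of $W$ by $\tilde O(n^{-1/2})$. Since $\|W_4\|_2$ and $\|W_6\|_2$ are $O(n^{-1/2})$, we get $\|W^*-W\|_2=\tilde O(1/n)$. This proves (a).

For either model, put $Z=V/EV-1$. Part (a) gives $\|Z\|_2=\|W\|_2+\tilde O(1/d)$, which with (21) yields (b). Finally,
$$\Big\|\frac Z{\|Z\|_2}-\frac W{\|W\|_2}\Big\|_2\le\frac{2\|Z-W\|_2}{\|W\|_2}=\tilde O(d^{-1/2}),$$
so (c) follows from lemma 6.1. ∎

Combining the theorem with proposition 2.1, we obtain

**Corollary 6.3.** *Under the same assumption on $m/d$, the variable $(\sqrt d/s)(V/\bar V-1)$ converges in distribution to $N(0,1)$, and*
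$$\|V-\bar V(1+W)\|_2=\tilde O(\bar V/d).$$
*These statements and theorem 6.2 also hold for the number of facets of the convex hull of $n$ independent standard Gaussian points in $\mathbb R^d$, taken as the rows of $G$.*

The matrix $P$, and hence $W$, can be computed from the constraint matrix in $O(n^3)$ arithmetic operations. By theorem 6.2(b), any prediction of $V$ that ignores the instance has root mean square error at least of order $\bar V/\sqrt d$. The prediction $\bar V(1+W)$ improves on this by a factor of $\sqrt d$, up to logarithms.

To conclude, we evaluate the constants for the three ratios considered in [22].

| $\alpha$ | $\theta$ | $\sigma$ | $\bar V\sqrt d/\sigma^d$ | $s$ |
|---|---|---|---|---|
| $1/2$ | 0.307 | 1.952 | 1.220 | 0.170 |
| $1$ | 0.506 | 2.441 | 0.918 | 0.209 |
| $2$ | 0.765 | 3.048 | 0.713 | 0.243 |

For $m=d$, for instance, the number of vertices is asymptotically normal, with standard deviation about $0.21/\sqrt d$ times its mean.
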